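\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Uniform Low-Rank Matrix Recovery from Sparse Affine Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how sparse a set of affine measurements can be if nuclear norm minimization is to recover from it \emph{every} $n\times n$ matrix of rank $r$. Each entry must take part in at least one measurement, while in earlier designs with this property it takes part in at least order $r$ of them. We prove that $O(\log n)$ suffice, with the optimal total of $O(nr)$ measurements and with no incoherence assumption. Each measurement is a signed sum of $O(\frac nr\log n)$ random entries, and the design is stored in $O(nr\log n)$ words. Recovery is stable, in the nuclear norm, under noise and under deviation from low rank. For every fixed $\alpha>0$ we also give a design with $O(n^{1+\alpha}r)$ measurements which uses each entry a bounded number of times on average. Finally, we prove that at this sparsity stable recovery requires oversampling by a power of $n/r$, for all designs and all algorithms. The first result follows from an inequality for sparse random measurements which holds for an arbitrary norm.
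\end{abstract}

\noindent\textbf{Keywords:} low-rank matrix recovery, measurement sparsity, nuclear norm, null space property

\section{Introduction}

Affine matrix recovery asks for an unknown $n_1\times n_2$ matrix $X$, of rank $r$ or close to it, given $d$ linear measurements $\mathbf b=\A(X)+z$ corrupted by noise $z$. For this introduction let $n_1=n_2=n$. The benchmark is the Gaussian Ensemble (GE), where each measurement weights all entries by independent Gaussians. A single draw of GE with $d=O(nr)$ allows nuclear norm minimization to recover all matrices of rank $r$ \cite{RFP,CP}. We call such a guarantee \emph{uniform}. It covers coherent matrices, and also matrices which depend on the design.

Wagner and Zuk \cite{WZ} proposed to judge a design by two further resources: its storage, and its \emph{measurement sparsity} $S(\A)$, the total number of nonzero weights in all measurements. The latter is the cost of measuring a dense matrix, and $S(\A)/n^2$ is the average number of measurements affected by a change in one entry. For GE, $S(\A)$ has order $n^3r$. Their Gaussian Row-and-Column design (GRC) lowers it to $O(n^2r)$ with the same order of $d$. The price is that GRC is not uniform, and they observed that nuclear norm minimization fails for it.

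A design which sees every rank-one matrix must touch every entry, so $S(\A)\ge n^2$. Our goal is to find how closely this bound can be approached while keeping uniform recovery by nuclear norm minimization. We obtain three results.
(i) Signed sums of randomly located entries give uniform and stable recovery with $d=O(nr)$ and $S(\A)=O(n^2\log n)$. Up to constants, this ensemble succeeds as soon as there are as many measurements as degrees of freedom and every entry has been touched.
(ii) The optimal sparsity $S(\A)=O(n^2)$ is attained with $d=O(n^{1+\alpha}r)$, for any fixed $\alpha>0$.
(iii) Stable recovery cannot attain both optima together: $S(\A)=O(n^2)$ forces $d\ge c\,nr(n/r)^c$ once $r$ exceeds a constant.

The difficulty lies with the large entries of a matrix. Each of them is seen by few measurements, so the available probabilities are far too weak for a union bound over low-rank matrices. We instead build a dual certificate greedily, going from the largest entries to smaller ones, and keep a measurement only if it does not raise the expected norm of the final error. The first stages do not depend on the location of the entries treated later. Each stage therefore pays only for the entries it has used, and no logarithm is lost in $d$.

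\subsection{Prior Work}

Table \ref{tab} lists designs which need no incoherence assumption. Matrix completion \cite{CR} is sparser than all of them, but cannot recover a matrix with one nonzero entry.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Design & $d$ & $S(\A)$ & Storage & Uniform & Algorithm\\ \hline
GE \cite{CP} & $nr$ & $n^3r$ & $n^3r$ & yes & nuclear norm\\
Rank-one projections \cite{CZ} & $nr$ & $n^3r$ & $n^2r$ & yes & nuclear norm\\
Pauli \cite{Liu} & $nr\log^6n$ & $n^2r\log^6n$ & $d$ & yes & nuclear norm\\
Forbes--Shpilka \cite{FS} & $nr$ & $n^2r$ & explicit & yes & algebraic\\
GRC \cite{WZ} & $nr$ & $n^2r$ & $nr$ & no & least squares\\
Sparse rows and columns \cite{CEMT} & $nr$ & $n^2\log r$ & $n\log r$ & no & least squares\\ \hline
Theorems \ref{thm:exact} and \ref{thm:noisy} & $nr$ & $n^2\log n$ & $nr\log n$ & yes & nuclear norm\\
Theorem \ref{thm:bounded} & $n^{1+\alpha}r$ & $n^2$ & $n^2$ & yes & nuclear norm\\ \hline
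\end{tabular}
\caption{Resources for $n\times n$ matrices of rank $r$, up to constant factors.\label{tab}}
\end{table}

The Gaussian matrices in a row-and-column design can be replaced by sparse ones \cite{CEMT}, and the sparsity needed for this has since been lowered further \cite{Ber}. Such designs succeed with high probability for each fixed matrix, but are not uniform (Example \ref{ex}). The design of \cite{FS} is uniform and is analyzed for exact data. Independent weights with a bounded fourth moment give uniform recovery with $d=O(nr)$ \cite{KKRT}. However, weights of density $p$ have normalized fourth moment at least $1/p$, and we work at $p\approx\log n/(nr)$. Sparse measurements over finite fields, with exhaustive decoding, were studied in \cite{TBD}. We know of no earlier design with $S(\A)=o(n^2r)$ and $d=o(n^2)$ that admits efficient uniform recovery.

For sparse vectors, the corresponding question was answered by Berinde et al.\ \cite{BGIKS}: adjacency matrices of expanders give uniform recovery by $\ell_1$ minimization, with the error measured in $\ell_1$. Our first result is a matrix counterpart of theirs. The subspace expanders of \cite{KOH} extend expansion in a different direction, to positive semidefinite matrices, and have dense weights. Bourgain, Dirksen and Nelson \cite{BDN} treat sparse measurements of general sets, but ask for a Euclidean near-isometry, which is impossible at our sparsity (Section \ref{sec:compare}).

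Several of our tools are borrowed. Small entries are handled by the small-ball method \cite{KM}. The greedy certificate combines the method of conditional expectations \cite{Rag} with the idea, from the golfing scheme of Gross \cite{Gross}, of discarding measurements which make no progress. The lower bound rests on short approximate dependencies among sparse columns, which were found for random sparse matrices in \cite{GMM}.

\section{Preliminaries and Notations}

Let $n=\max(n_1,n_2)$, $N=n_1n_2$ and $1\le r\le\min(n_1,n_2)$. The letters $C,c$ denote positive absolute constants which may change from line to line, unless stated otherwise. For matrices, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_2$ are the Frobenius, nuclear and spectral norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $X_{(r)}$ for the SVD of $X$ truncated to $r$ terms, and $E_e$ for the matrix with a single $1$ at position $e$.

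A design is given by matrices $A_1,\dots,A_d$, with $\A(X)_\ell=\ip{A_\ell}{X}$ and $\A^*(y)=\sum_\ell y_\ell A_\ell$. Thus $S(\A)$ is the total number of nonzero entries of the $A_\ell$.

We use the norm
\begin{equation}\label{eq:K}
\|H\|_{[r]}=\max\{\ip YH:\|Y\|_\infty\le1,\ \|Y\|_F\le\sqrt r\}
=\min_{H=H'+H''}\big(\|H'\|_1+\sqrt r\|H''\|_F\big).
\end{equation}
The two expressions agree by duality. If $H_{(r)}=U\Sigma V^T$, the choice $Y=UV^T$ shows that
\begin{equation}\label{eq:dom}
\|H_{(r)}\|_*\le\|H\|_{[r]}.
\end{equation}

We consider two ensembles.
\begin{enumerate}
\item \textbf{Pooled Entries (PE).} The $A_\ell$ are i.i.d., and each is a signed sum of $L$ entries:
\[
A_\ell=\sum_{t=1}^L\xi_{\ell t}E_{e_{\ell t}}.
\]
The signs $\xi_{\ell t}$ and the positions $e_{\ell t}$ are uniform, and the sequence of signs is independent of the sequence of positions. Within one measurement, each sequence is only required to be $(q+1)$-wise independent, where $q=2\lceil\log 2n\rceil+2$. If all signs and positions are independent we call the ensemble \emph{fully independent}. We put
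\[
p=L/N,\qquad \zeta=dp.
\]
Then $S(\A)\le\zeta N$, and $\zeta$ is the expected number of times an entry is drawn.

\item \textbf{Hashed Entries (HE).} We take $s$ fully independent PE measurements with $L=\lceil N/s\rceil$, and add $k$ independent tables of $M$ buckets each. In each table, every entry independently receives a uniform bucket and a uniform sign. Each bucket reports the signed sum of its entries.
\end{enumerate}

PE can be stored in $O(d\log n)$ words. Pad $n_1,n_2$ to powers of two and let $L\le N$. For each measurement, evaluate two random polynomials of degree at most $q$ over the field of order $N$ at $L$ fixed points. The first gives the positions, and one bit of the second gives the signs.

\subsection{Comparison to Standard Designs}\label{sec:compare}

The usual route to uniform recovery is the Restricted Isometry Property (RIP): $\|\A(X)\|$ is within a constant factor of $\|X\|_F$ for all $X$ of rank at most $r$. A matrix with $r$ nonzero entries has rank at most $r$, so this implies the RIP for $r$-sparse vectors. Chandar's bound on column sparsity \cite{Cha} then forces $S(\A)\ge cN\min(r,N/d)$. For square matrices with $r=\sqrt n$ and $d=O(nr)$, this has order $n^{5/2}$. Row-and-column designs meet a different obstacle.

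\begin{example}\label{ex}
Suppose we observe $A^{(R)}X$ and $XA^{(C)}$, where $A^{(R)}$ has fewer than $n_1$ rows and $A^{(C)}$ has fewer than $n_2$ columns. Choose nonzero $u,v$ with $A^{(R)}u=0$ and $v^TA^{(C)}=0$. All measurements of $uv^T$ vanish, so uniform recovery fails already at rank one.
\end{example}

We work with the following property. By (\ref{eq:dom}) it strengthens the robust null space property for the nuclear norm, for which see \cite{KKRT}.

\begin{defn}
$\A$ has the $(r,\eps,\kappa)$ Mixed Null Space Property (MNSP) if, for every matrix $H$,
\[
\|H\|_{[r]}\le\eps\|H\|_*+\kappa\|\A(H)\|.
\]
\end{defn}

\section{Algorithm for Recovery of $X$}

No special algorithm is needed. For both ensembles we use the standard semidefinite program.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1.} Input: $\A$, $\mathbf b$, and a bound $\eta\ge\|z\|$.
\begin{enumerate}
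\item Let $\hat X$ be any minimizer of $\|X'\|_*$ subject to $\|\A(X')-\mathbf b\|\le\eta$.
\item Output $\hat X$, or $\hat X_{(r)}$ if an estimate of rank $r$ is wanted.
\end{enumerate}
\end{minipage}}
\end{center}

In the noiseless case we set $\eta=0$. The first step does not use the rank. The certificates constructed below serve only in the analysis.

\section{Performance Guarantees}

All proofs are in the Appendix. We begin with a deterministic lemma of a standard type.

\begin{lem}\label{lem:det}
Suppose $\A$ has the $(r,\eps,\kappa)$-MNSP with $\eps\le1/4$. Then for every $X$ and every $z$ with $\|z\|\le\eta$, Algorithm 1 satisfies
\begin{align}
\|X-\hat X\|_*&\le4\|X-X_{(r)}\|_*+8\kappa\eta,\label{eq:err1}\\
\|X-\hat X_{(r)}\|_*&\le(1+16\eps)\|X-X_{(r)}\|_*+16\kappa\eta.\label{eq:err2}
\end{align}
\end{lem}

\subsection{Noiseless Case}

\begin{thm}\label{thm:exact}
Let $\A$ be drawn from PE with $L\le N/r$,
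\[
d\ge Cnr\qquad\text{and}\qquad dL\ge CN\log2n.
\]
With probability at least $1-2e^{-c\zeta}$, every matrix $X$ of rank at most $r$ is the unique minimizer of $\|X'\|_*$ subject to $\A(X')=\A(X)$.
\end{thm}

The smallest allowed $d$ and $L$ give $d=O(nr)$ and $S(\A)=O(N\log2n)$.

\begin{rem}
Both lower bounds are necessary for fully independent PE, up to constants. The first is the number of degrees of freedom. If $dL\le\frac12N\log N$, then with probability tending to one some position $e$ is never drawn, and $\A(E_e)=0$.
\end{rem}

\subsection{General (Noisy) Case}

\begin{thm}\label{thm:noisy}
Let $0<\eps\le1/4$, and let $\A$ be drawn from PE with $L\le N/r$, $d\ge Cnr/\eps^2$ and $\zeta\ge C\eps^{-1}\log2n$. With probability at least $1-2e^{-c\zeta}$, $\A$ has the $(r,\eps,\kappa)$-MNSP with $\kappa=C\sqrt{r/\zeta}$. In particular, (\ref{eq:err1}) and (\ref{eq:err2}) then hold simultaneously for all $X$ and all $z$ with $\|z\|\le\eta$.
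\end{thm}

We have $\E\|\A(X)\|^2=\zeta\|X\|_F^2$. After normalizing $\A$ by $\sqrt\zeta$, the noise term is $O(\sqrt r\,\eta)$, as in the nuclear norm error bound for GE \cite{KKRT}.

The nuclear norm enters the proof only through one expectation, and the argument applies to any other regularizer. Define
\[
\Y=\{y\in\R^d:\|y\|_\infty\le1/\zeta,\ \|y\|^2\le r/\zeta\},\qquad
|z|_\Y=\max_{y\in\Y}\ip yz\le\min\Big(\frac{\|z\|_1}\zeta,\sqrt{\frac r\zeta}\,\|z\|\Big).
\]

\begin{thm}\label{thm:norm}
Let $\|\cdot\|_\bullet$ be any norm, with dual norm $\|\cdot\|_\circ$. Let $\A$ be drawn from fully independent PE with $L\le N/r$ and $\zeta\ge C\log2n$, and put $\omega=\max_{y\in\Y}\E\|\A^*(y)\|_\circ$. With probability at least $1-2e^{-c\zeta}$,
\begin{equation}\label{eq:main}
\|H\|_{[r]}\le C\big(\omega\|H\|_\bullet+|\A(H)|_\Y\big)\qquad\text{for all }H.
\end{equation}
\end{thm}

The maximum in $\omega$ is outside the expectation, so one only has to bound a sum of independent matrices with fixed coefficients. For example, if $\|\cdot\|_\bullet=\|\cdot\|_1$, Bernstein's inequality gives $\omega\le C(\sqrt{r\log(2n)/d}+\log(2n)/\zeta)$. This is a guarantee for sparse vectors of the type proved in \cite{BGIKS}.

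\subsection{Bounded Measurement Sparsity}

The logarithm in $S(\A)$ can be removed by taking more measurements.

\begin{thm}\label{thm:bounded}
For all $0<\alpha\le1$ and $0<\eps\le1/4$ there is $K=K(\alpha,\eps)$ such that for all $n_1,n_2,r$ some design has the $(r,\eps,C\sqrt r)$-MNSP and satisfies
\[
d\le Kn^{1+\alpha}r,\qquad S(\A)\le KN,\qquad \sum_\ell\|A_\ell\|_F^2\le KN.
\]
\end{thm}

The design is a draw from HE, unless the budget allows all entries to be read. The last condition fixes the scale of $\A$ relative to the noise. Our final theorem shows that polynomial oversampling is unavoidable at this sparsity. It allows arbitrary real weights and arbitrary algorithms.

\begin{thm}\label{thm:lower}
For every $K\ge1$ there are $c_K>0$ and $r_K$ with the following property. Let $n_1=n_2=n\ge r\ge r_K$, $S(\A)\le Kn^2$ and $\sum_\ell\|A_\ell\|_F^2\le Kn^2$. Suppose that some estimator $\hat X(\mathbf b,\eta)$ satisfies
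\[
\|X-\hat X\|_*\le K\big(\|X-X_{(r)}\|_*+\sqrt r\,\eta\big)
\]
whenever $\|\mathbf b-\A(X)\|\le\eta$. Then $d\ge c_K\,nr\,(n/r)^{c_K}$.
\end{thm}

Consequently, when $r$ and $n/r$ tend to infinity, no design achieves the guarantee of Theorem \ref{thm:noisy} with $d=O(nr)$ and $S(\A)=O(n^2)$.

\section{Discussion}

We showed that the savings sought in \cite{WZ} are compatible with uniform recovery by nuclear norm minimization. PE uses the optimal order of measurements, its sparsity is within a logarithm of the optimum, and its storage exceeds that of the measurements themselves by a logarithm. To obtain this we gave up two things. The measurements are no longer confined to one row or column, and the error is bounded in the nuclear norm. We do not obtain the sharper Frobenius bounds which follow from the RIP.

For $d=O(nr)$ and $1\ll r\ll n$, the least value of $S(\A)/n^2$ that permits stable uniform recovery is unbounded and is $O(\log n)$. Its exact order remains open, as does the best exponent in Theorem \ref{thm:lower}. That theorem uses stability, and does not rule out exact recovery from noiseless data with both resources optimal.

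\section{Appendix}

For a matrix $H$, let $h_1\ge\dots\ge h_N$ be the magnitudes of its entries, and put $\phi_s(H)=(\sum_{i\ge s}h_i^2)^{1/2}$. By (\ref{eq:K}) and rearrangement there are numbers $a_i$ with
\begin{equation}\label{eq:sorted}
\|H\|_{[r]}=\sum_ia_ih_i,\qquad 1\ge a_1\ge\dots\ge a_N\ge0,\qquad\sum_ia_i^2\le r.
\end{equation}
Note that $h_1\le\|H\|_{[r]}$ and $\sum_{i\ge s}a_ih_i\le\sqrt r\,\phi_s(H)$.

\subsection{Proof of Lemma \ref{lem:det}}

\begin{proof}
Let $H=\hat X-X$, $T=\|X-X_{(r)}\|_*$ and $\Delta=\|H_{(r)}\|_*$. Since $\|\A(H)\|\le2\eta$, the MNSP and (\ref{eq:dom}) give $\Delta\le\eps\|H\|_*+2\kappa\eta$. By optimality of $\hat X$ and Mirsky's inequality for singular values,
\[
\|X\|_*\ge\|X+H\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(H)|\ge\|X\|_*-2T+\|H\|_*-2\Delta.
\]
Thus $(1-2\eps)\|H\|_*\le2T+4\kappa\eta$. This proves (\ref{eq:err1}) and gives $\Delta\le4\eps T+4\kappa\eta$.

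Let $P,Q$ project onto the top $r$ left and right singular vectors of $\hat X$. Then
\[
X-\hat X_{(r)}=P^\perp XQ^\perp-PH-P^\perp HQ,
\]
and each of the last two terms has nuclear norm at most $\Delta$. Pinching gives $\|P^\perp XQ^\perp\|_*\le\|X\|_*-\|PXQ\|_*$. Also $\|PXQ\|_*\ge\|\hat X_{(r)}\|_*-\Delta\ge\|X_{(r)}\|_*-2\Delta$. Hence $\|X-\hat X_{(r)}\|_*\le T+4\Delta$, which proves (\ref{eq:err2}).
\end{proof}

\subsection{Proofs for the PE Case}

Let $\tilde A,\tilde A_1,\tilde A_2,\dots$ be i.i.d.\ fully independent PE measurements, independent of $\A$. We prove (\ref{eq:main}) in two settings at once:
\begin{enumerate}
\item[(a)] $\A$ is fully independent, $\|\cdot\|_\circ$ is any norm, and $\nu=1$.
\item[(b)] $\A$ is any PE ensemble, $\|Z\|_\circ=(\tr(Z^TZ)^{q/2})^{1/q}$ is the Schatten $q$-norm, and $\nu=q$.
\end{enumerate}
In both settings $\|\cdot\|_\bullet$ is dual to $\|\cdot\|_\circ$, and
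\[
\omega=\max_{y\in\Y}\Big(\E\Big\|\sum_\ell y_\ell\tilde A_\ell\Big\|_\circ^\nu\Big)^{1/\nu}.
\]
In (b) the function $\|\cdot\|_\circ^\nu$ is a polynomial of degree $q$. The expectation of such a polynomial, evaluated at a sum of $q$-wise independent terms, is the same as under full independence.

We need two facts about a linear combination $W$ of $4$-wise independent uniform signs. Put $v=\E W^2$, so that $\E W^4\le3v^2$. Then
\begin{equation}\label{eq:signs}
P(W^2\ge v/2)\ge1/12,\qquad P(W\le0)\ge1/12.
\end{equation}
The first is the Paley--Zygmund inequality. For the second, H\"older's inequality gives $\E|W|\ge\sqrt{v/3}$, while $\frac12\E|W|=\E\max(-W,0)\le\sqrt{vP(W\le0)}$.

We bound separately the small and the large entries in (\ref{eq:sorted}), starting with the small ones. The next lemma requires no condition on $\zeta$ or $r$.

\begin{lem}\label{lem:flat}
Let $s\ge1/(96p)$ be an integer, and let $w=\E\|\sum_\ell\xi'_\ell A_\ell\|_\circ$, where the $\xi'_\ell$ are independent uniform signs. With probability at least $1-e^{-cd}$,
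\[
\sqrt p\,\phi_s(H)\le\frac Cd\big(\|\A(H)\|_1+w\|H\|_\bullet\big)\qquad\text{for all }H.
\]
\end{lem}

\begin{proof}
Let $\tau>0$, and fix $H$ with $\sqrt p\,\phi_s(H)=\tau$. The variable $\Gamma=\sum_t\min(H_{e_{1t}}^2/\tau^2,1)$ has mean $\mu=p\sum_i\min(h_i^2/\tau^2,1)$. If $h_s\ge\tau$ then $\mu\ge ps$. Otherwise $\mu\ge p\phi_s(H)^2/\tau^2=1$. In both cases $\mu\ge1/96$. Pairwise independence gives $\E\Gamma^2\le\mu+\mu^2$, so $P(\Gamma\ge\mu/2)\ge1/388$ by Paley--Zygmund. Given the positions, $\ip{A_1}H$ has variance at least $\tau^2\Gamma$. By (\ref{eq:signs}) there is an absolute $c_0>0$ such that
\begin{equation}\label{eq:ball}
\E f(\ip{A_1}H)\ge c_0\tau,\qquad\text{where } f(x)=\min(|x|,\tau).
\end{equation}

Now take $\tau=8w/(c_0d)$ and let
\[
D=\sup_{\|H\|_\bullet\le1}\sum_\ell\big[\E f(\ip{A_\ell}H)-f(\ip{A_\ell}H)\big].
\]
The function $f$ is $1$-Lipschitz, so symmetrization and contraction \cite{LT} give $\E D\le2w=c_0\tau d/4$. Changing one measurement changes $D$ by at most $\tau$. By the bounded differences inequality, $D\le c_0\tau d/2$ with probability at least $1-e^{-c_0^2d/8}$.

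Assume this event. If $\sqrt p\,\phi_s(H)\le\tau\|H\|_\bullet$, the claim holds. Otherwise rescale $H$ so that $\sqrt p\,\phi_s(H)=\tau$. Then $\|H\|_\bullet<1$, and (\ref{eq:ball}) yields $\|\A(H)\|_1\ge c_0\tau d-D\ge c_0\tau d/2$. The claim follows by homogeneity.
\end{proof}

The next lemma describes one step of the greedy construction.

\begin{lem}\label{lem:step}
Let $\Phi$ be a convex function on matrices, which in setting (b) is a polynomial of degree at most $q$. Fix a matrix $Z$, a number $w\ge0$ and indices $\ell,t$. Condition on $(e_{\ell t},\xi_{\ell t})$, and let $V=\pm(A_\ell-\xi_{\ell t}E_{e_{\ell t}})$, with a sign determined by the conditioning. With conditional probability at least $1/24$,
\[
\Phi(Z+wV)\le\E\Phi(Z+24w\tilde A).
\]
\end{lem}

\begin{proof}
Let $G$ be a subgradient of $\Phi$ at $Z$, and put $\psi(V)=\Phi(Z+wV)-\Phi(Z)-w\ip GV$. Then $\psi$ is convex and nonnegative, and $\psi(0)=0$. Applying (\ref{eq:signs}) given all positions, we get $P(\ip GV\le0)\ge1/12$. Markov's inequality gives $P(\psi(V)>24\,\E\psi(V))\le1/24$. So with probability at least $1/24$,
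\[
\Phi(Z+wV)\le\Phi(Z)+24\,\E\psi(V)\le\Phi(Z)+\E\psi(24V)=\E\Phi(Z+24wV).
\]
The $L-1$ terms of $V$ are conditionally $q$-wise independent, so the last expectation may be computed under full independence. By Jensen's inequality, adding an $L$-th independent term does not decrease it.
\end{proof}

Let $J\ge0$ be the least integer with $2^J\ge1/(96p)$. If $J\ge1$, then
\begin{equation}\label{eq:J}
p2^J<1/48,\qquad\text{hence}\qquad 2^J<N/48\quad\text{and}\quad\zeta2^J<d.
\end{equation}
A \emph{pattern} consists of:
\begin{itemize}
\item disjoint sets of positions $I_0,\dots,I_{J-1}$ with $|I_j|=2^j$;
\item a sign $\chi(e)$ for each position in these sets;
\item weights $w_0\ge\dots\ge w_{J-1}$ in $\{1,2^{-1},\dots,2^{-J-3},0\}$ with $\sum_j2^jw_j^2\le r$.
\end{itemize}
Put $m=\lfloor\zeta/192\rfloor$.

\begin{lem}\label{lem:cert}
Let $J\ge1$ and $\zeta\ge C\log2n$. With probability at least $1-e^{-c\zeta}$, for every pattern there is $y\in\zeta\Y$ such that
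\[
\A^*(y)=\sum_{j<J}w_j\sum_{e\in I_j}m_e\chi(e)E_e+Z,\qquad\|Z\|_\circ\le24\zeta\omega,
\]
where the $m_e$ are nonnegative integers with $\sum_{e\in I_j}m_e=m2^j$ for each $j$.
\end{lem}

\begin{proof}
\emph{The construction.} Fix a pattern. Let $v_1,\dots,v_U$ be the list in which $w_j$ is repeated $m2^j$ times, for $j=0,\dots,J-1$ in order. By (\ref{eq:J}), $U\le d$. Since $\|v\|_\infty\le1$ and $\|v\|^2\le mr$, the vector $v$, padded with zeros, lies in $\zeta\Y$. Define the convex functions
\[
\Phi_u(Z)=\E\Big\|Z+24\sum_{i>u}v_i\tilde A_i\Big\|_\circ^\nu,\qquad 0\le u\le U.
\]
In setting (b) they are polynomials of degree at most $q$. They satisfy
\begin{equation}\label{eq:Phi}
\Phi_u(Z)=\E\Phi_{u+1}(Z+24v_{u+1}\tilde A),\qquad\Phi_0(0)\le(24\zeta\omega)^\nu,\qquad\Phi_U(Z)=\|Z\|_\circ^\nu.
\end{equation}
These functions depend on the weights of the pattern, but not on its sets or signs.

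Start from $y=0$, $Z=0$, $u=0$, and perform stages $j=0,\dots,J-1$. A measurement is \emph{fresh} at stage $j$ if none of its positions lies in $I_0\cup\dots\cup I_{j-1}$. Stage $j$ examines the fresh measurements in order, until $m2^j$ of them have been accepted. It \emph{fails} if they run out first. Measurement $\ell$ is accepted if exactly one index $t$ has $e_{\ell t}\in I_j$, and
\[
\Phi_{u+1}(Z+w_jV)\le\Phi_u(Z),\qquad\text{where }V=\chi(e_{\ell t})\,\xi_{\ell t}\,(A_\ell-\xi_{\ell t}E_{e_{\ell t}}).
\]
On acceptance we set $y_\ell=w_j\chi(e_{\ell t})\xi_{\ell t}$, add $w_jV$ to $Z$, and increase $u$ by one.

An accepted measurement is not fresh at later stages, and it satisfies $y_\ell A_\ell=w_j\chi(e_{\ell t})E_{e_{\ell t}}+w_jV$. So if no stage fails, $y$ is a signed rearrangement of $v$ and $\A^*(y)$ has the stated form. Moreover $\Phi_U(Z)\le\Phi_0(0)$, which by (\ref{eq:Phi}) is the required bound on $Z$.

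\emph{The probability that stage $j$ fails.} Condition on which measurements meet $I_0\cup\dots\cup I_{j-1}$, and on all the positions and signs of these measurements. This determines the earlier stages. The fresh measurements remain independent, each conditioned only on being fresh.

By (\ref{eq:J}), a measurement is not fresh with probability at most $1/48$. Hence fewer than $d/2$ are fresh with probability at most $2^d48^{-d/2}\le e^{-d}\le e^{-\zeta2^j}$.

Now fix the current state $(Z,u)$ and consider an unconditioned measurement. Given $e_{\ell t}=e\in I_j$ and $\xi_{\ell t}$, the inequality in the acceptance rule has probability at least $1/24$, by Lemma \ref{lem:step} and (\ref{eq:Phi}). The probability that another of its positions lies in $I_0\cup\dots\cup I_j$ is at most $p2^J<1/48$. Summing disjoint events over $t$ and $e$, the measurement is fresh and acceptable with probability at least
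\[
L\cdot\frac{2^j}N\Big(\frac1{24}-\frac1{48}\Big)=\frac{p2^j}{48}.
\]
Conditioning on freshness only increases this probability. Thus each examination succeeds, given the previous ones, with probability at least $p2^j/48$. A binomial variable with $\lceil d/2\rceil$ trials and this success probability has mean at least $\zeta2^j/96\ge2m2^j$. By the Chernoff bound, stage $j$ is reached and fails with probability at most $2e^{-\zeta2^j/768}$.

\emph{The union bound.} The event just bounded depends on the pattern only through its weights and its signed sets $I_0,\dots,I_j$. There are at most $\binom{2J+4}J\le16\cdot4^J\le N^2$ weight sequences, and at most $(2N)^{2^{j+1}}$ choices of these signed sets. The probability that some stage fails for some pattern is therefore at most
\[
\sum_{j\ge0}2\,(2N)^{2^{j+2}}e^{-\zeta2^j/768}\le e^{-c\zeta},
\]
provided $\zeta\ge C\log2n$ with $C$ large.
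\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:norm}}

\begin{proof}
We prove (\ref{eq:main}) in both settings. Assume the event of Lemma \ref{lem:flat} with $s=2^J$ and, if $J\ge1$, the event of Lemma \ref{lem:cert}. Since $d\ge\zeta$, they hold together with probability at least $1-2e^{-c\zeta}$. Take any $H$, with $a_i$ as in (\ref{eq:sorted}).

Let $\gamma=\sqrt{r/p}/d$. Every vector with entries $\pm\gamma$ belongs to $\Y$, because $\gamma^2d=r/\zeta$ and $\gamma=\sqrt{rp}/\zeta\le1/\zeta$. Hence $\gamma\|\A(H)\|_1\le|\A(H)|_\Y$, and the quantity $w$ of Lemma \ref{lem:flat} satisfies $\gamma w\le\omega$. That lemma gives
\begin{equation}\label{eq:small}
\sum_{i\ge2^J}a_ih_i\le\sqrt r\,\phi_{2^J}(H)\le C\big(|\A(H)|_\Y+\omega\|H\|_\bullet\big).
\end{equation}
If $J=0$ we are done.

Otherwise put $t_j=2^{j+1}-1$, and let $I_j$ hold the positions of $h_{2^j},\dots,h_{t_j}$. Let $\chi$ be the signs of $H$, chosen arbitrarily at zeros, and let $w_j$ be the largest allowed weight not exceeding $a_{t_j}$. This is a pattern, since $\sum_j2^jw_j^2\le\sum_ia_i^2\le r$. Taking the inner product of its certificate with $H$ gives
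\begin{equation}\label{eq:large}
m\sum_{j<J}2^jw_jh_{t_j}\le\ip y{\A(H)}-\ip ZH\le\zeta|\A(H)|_\Y+24\zeta\omega\|H\|_\bullet.
\end{equation}
The sequence $a_ih_i$ is nonincreasing, $t_0=1$, and $a_{t_j}\le2w_j+2^{-J-3}$. Therefore
\[
\sum_{i<2^J}a_ih_i\le3\sum_{j<J}2^ja_{t_j}h_{t_j}\le6\sum_{j<J}2^jw_jh_{t_j}+\tfrac38h_1.
\]
We add (\ref{eq:small}), apply (\ref{eq:large}) with $m\ge\zeta/384$, and absorb $\frac38h_1\le\frac38\|H\|_{[r]}$ into the left side. This proves (\ref{eq:main}).
\end{proof}

It remains to bound $\omega$. We use the following result of Bandeira and van Handel \cite{BvH}. If $G$ is an $n_1\times n_2$ matrix with independent entries $G_{ij}\sim N(0,v_{ij})$, then
\begin{equation}\label{eq:bvh}
\E\|G\|_2\le C\big(\sqrt{v_{\rm line}}+\sqrt{v_{\max}\log2n}\big),
\end{equation}
where $v_{\rm line}$ is the largest row or column sum of $(v_{ij})$, and $v_{\max}=\max v_{ij}$.

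\begin{lem}\label{lem:moment}
For every fixed $y$, $\ (\E\|\sum_\ell y_\ell\tilde A_\ell\|_2^q)^{1/q}\le C(\sqrt{pn}\,\|y\|+\|y\|_\infty\log2n)$.
\end{lem}

\begin{proof}
Condition on the positions. By Jensen's inequality, replacing the signs by standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. The result is a matrix $G$ as in (\ref{eq:bvh}), with $v_e=\sum_{\ell,t}y_\ell^2\mathbf 1[e_{\ell t}=e]$. Its norm is a $\sqrt{v_{\max}}$-Lipschitz function of standard Gaussians. By (\ref{eq:bvh}) and Gaussian concentration, the conditional $L^q$ norm of $\|G\|_2$ is at most $C(\sqrt{v_{\rm line}}+\sqrt{qv_{\max}})$.

Each $v_e$, and each row or column sum, is a sum of independent variables in $[0,\|y\|_\infty^2]$. By the Chernoff bound, such a sum with mean $\mu$ exceeds $2\mu+x\|y\|_\infty^2$ with probability at most $e^{-x}$. The mean is $p\|y\|^2$ for an entry, and at most $pn\|y\|^2$ for a row or column. A union bound and integration of the tails give
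\[
\|v_{\rm line}\|_{L^{q/2}}\le C(pn\|y\|^2+q\|y\|_\infty^2),\qquad\|v_{\max}\|_{L^{q/2}}\le C(p\|y\|^2+q\|y\|_\infty^2).
\]
The lemma follows, since $q\le C\log2n\le Cn$.
\end{proof}

\subsubsection*{Proof of Theorems \ref{thm:exact} and \ref{thm:noisy}}

\begin{proof}
Use setting (b). There $\|Z\|_2\le\|Z\|_\circ\le n^{1/q}\|Z\|_2\le2\|Z\|_2$, and so $\|H\|_\bullet\le\|H\|_*$. Lemma \ref{lem:moment} gives
\[
\omega\le C\Big(\sqrt{\frac{nr}d}+\frac{\log2n}\zeta\Big).
\]
Under the hypotheses of Theorem \ref{thm:noisy}, the coefficient $C\omega$ in (\ref{eq:main}) is at most $\eps$. Since $|z|_\Y\le\sqrt{r/\zeta}\,\|z\|$, this is the stated MNSP. Theorem \ref{thm:exact} follows from (\ref{eq:err1}) with $\eps=1/4$ and $\eta=0$.
\end{proof}

\subsection{Proof for the HE Case}

Here each entry lies in only a bounded number of buckets, so almost all of them must be accepted. We use a different potential, and the following consequence of Lieb's theorem \cite{Tro}. For a fixed symmetric matrix $B$ and independent bounded symmetric random matrices $W_i$,
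\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(B+\sum_iW_i\Big)\le\tr\exp\Big(B+\sum_i\log\E\exp W_i\Big).
\end{equation}
For $\Lambda\ge3$ put $\theta=\log\Lambda$, and define
\[
\Psi(Z)=\frac1\theta\log\tr\exp\left[\theta\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}\right],\qquad
\Phi(Z)=\min_Y\Big[\Psi(Z-Y)+\max\Big(\|Y\|_\infty,\frac{\|Y\|_F}{\sqrt r}\Big)\Big].
\]
Both functions are convex, and $\Psi(Z)\ge\|Z\|_2$. It follows that
\begin{equation}\label{eq:pot}
\Phi(0)\le\frac{\log2n}{\log\Lambda},\qquad|\ip ZH|\le\Phi(Z)\big(\|H\|_*+\|H\|_{[r]}\big).
\end{equation}

\begin{lem}\label{lem:step2}
Let $V$ have independent, symmetrically distributed entries in $\{0,\pm1\}$, each nonzero with probability at most $\beta\le1/r$. For all $Z$ and $0\le w\le1$, with probability at least $1-1/\Lambda$,
\begin{equation}\label{eq:accept}
\Phi(Z+wV)\le\Phi(Z)+\Lambda\big(w\sqrt{\beta/r}+\Lambda n\beta w^2\big).
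\end{equation}
\end{lem}

\begin{proof}
Apply (\ref{eq:lieb}) with one summand for each entry of $V$. For such a summand, $\log\E\exp W_i$ is diagonal. It is supported on the two coordinates of the entry's row and column, and its values are at most $\beta(\cosh\theta w-1)\le\Lambda\beta w^2$. The sum of these matrices is at most $\Lambda n\beta w^2I$. By Jensen's inequality and $\theta\ge1$,
\[
\E\Psi(Z+wV)\le\Psi(Z)+\Lambda n\beta w^2.
\]
Keeping the minimizing $Y$ fixed shows that $\Phi$ obeys the same bound.

Let $G$ be a subgradient of $\Phi$ at $Z$. The function $\Phi$ is $1$-Lipschitz in the norm dual to $\|\cdot\|_{[r]}$, so $\|G\|_{[r]}\le1$. Splitting $G=G'+G''$ as in (\ref{eq:K}) gives
\[
\E|\ip GV|\le\beta\|G'\|_1+\sqrt\beta\|G''\|_F\le\sqrt{\beta/r}.
\]
Write $\Phi(Z+wV)-\Phi(Z)=w\ip GV+\psi$. Then $\psi\ge0$ and $\E\psi\le\Lambda n\beta w^2$. Markov's inequality for $w|\ip GV|+\psi$ completes the proof.
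\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:bounded}}

\begin{proof}
For a large absolute constant $C_1$, set
\[
s=\lceil C_1nr/\eps^2\rceil,\qquad\Lambda=\lceil C_1n^{\alpha/4}/\eps\rceil,\qquad k=\lceil C_1/(\alpha\eps)\rceil,\qquad M=\Lambda^4s.
\]
If $M\ge N$, read all entries. This design suffices because $\|H\|_{[r]}\le\sqrt r\|H\|_F$. Otherwise draw $\A$ from HE. Then $d=s+kM\le Kn^{1+\alpha}r$ and $S(\A)\le(k+2)N$. By Markov's inequality for the PE part, $\sum_\ell\|A_\ell\|_F^2\le(k+8)N$ with probability at least $3/4$.

\emph{Small entries.} The PE part has $1/s\le p\le2/s$. Apply Lemma \ref{lem:flat} to it with the nuclear norm. By Lemma \ref{lem:moment}, $w\le C\sqrt n$. So with probability at least $3/4$, for all $H$,
\begin{equation}\label{eq:small2}
\sqrt r\,\phi_s(H)\le C\sqrt r\|\A(H)\|+\tfrac\eps8\|H\|_*.
\end{equation}

\emph{Large entries.} Fix a list of triples $(e_i,\chi_i,w_i)_{i\le s}$, with distinct positions $e_i$, signs $\chi_i$, and weights $w_i\in\{0,1/N,\dots,1\}$. Start with $y=0$ and $Z=0$. For $i=1,\dots,s$, perform one step in each of the $k$ tables, as follows.

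The step is \emph{blocked} if $e_i$ shares its bucket with an earlier position of the list. Otherwise reveal that bucket, with its entries and their signs. Let $A_\ell$ be its measurement, let $\xi$ be the sign of $e_i$ in it, and put $V=\chi_i\xi(A_\ell-\xi E_{e_i})$. If (\ref{eq:accept}) holds with $w=w_i$ and $\beta=2/M$, we accept the step, set $y_\ell=w_i\chi_i\xi$, and add $w_iV$ to $Z$. If not, the step is \emph{rejected}.

Given the buckets of the earlier positions, a step is blocked with probability at most $s/M\le1/\Lambda$. Given the full contents of the revealed buckets, the remaining entries of a table are independent and uniform over its remaining buckets, of which there are at least $M/2$. Lemma \ref{lem:step2} therefore shows that each step is rejected with conditional probability at most $1/\Lambda$. For either kind of failure, the probability that it occurs in at least a quarter of the first $ki$ steps is at most
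\[
2^{ki}\Lambda^{-ki/4}\le(2n)^{-\alpha ki/16}\le(2n)^{-8i}.
\]
These steps depend only on the first $i$ triples, for which there are at most $(2N(N+1))^i\le(2n)^{4i}$ choices. Hence, with probability at least $1-2/15$, for every list and every $i$ at least half of the first $ki$ steps are accepted. Fix a design for which all three events hold.

\emph{Conclusion.} Given $H$, let $e_i$ be the position of $h_i$ and $\chi_i$ its sign. Let $w_i$ be the number $a_i$ of (\ref{eq:sorted}), rounded down to a multiple of $1/N$. Then $\sum w_i^2\le r$, $\sum w_i\le\sqrt{sr}$ and $\|y\|^2\le kr$. Summing (\ref{eq:accept}) over the accepted steps and using (\ref{eq:pot}),
\[
\frac{\Phi(Z)}k\le\frac{\log2n}{k\log\Lambda}+\Lambda\sqrt{\beta s}+\Lambda^2n\beta r\le\frac4{\alpha k}+\frac{\sqrt2}\Lambda+\frac2{\Lambda^2}\le\frac\eps{16}.
\]
Let $m_i$ be the number of accepted steps for $e_i$, so that $\A^*(y)=\sum_im_iw_i\chi_iE_{e_i}+Z$. We have $m_1+\dots+m_i\ge ki/2$ for all $i$, and $w_ih_i$ is nonincreasing. Summation by parts and (\ref{eq:pot}) give
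\[
\frac k2\sum_{i\le s}w_ih_i\le\sum_{i\le s}m_iw_ih_i\le\sqrt{kr}\,\|\A(H)\|+\frac{k\eps}{16}\big(\|H\|_*+\|H\|_{[r]}\big).
\]
Rounding changed $\sum_{i\le s}a_ih_i$ by at most $sh_1/N\le\Lambda^{-4}\|H\|_{[r]}$. Together with (\ref{eq:small2}), this yields
\[
\big(1-\tfrac\eps8-\Lambda^{-4}\big)\|H\|_{[r]}\le\tfrac\eps4\|H\|_*+C\sqrt r\|\A(H)\|,
\]
which implies the MNSP.
\end{proof}

\subsection{Proof of the Lower Bound}

A \emph{sunflower} is a list of sets whose pairwise intersections all equal one set, the core. The remainders of the sets are its petals. The lemma of Erd\H{o}s and Rado \cite{ER} implies that for all $D,t$ there is $M_0$ such that any list of more than $M_0$ sets of size at most $D$ contains a sunflower with $t+1$ members. Repetitions are allowed here, since $t+1$ equal sets form a sunflower.

\begin{lem}\label{lem:sun}
For every integer $D\ge1$ and every $0<\delta\le1$ there are integers $M,g$ such that the following holds for all $d$. Let $v_1,\dots,v_{Md}\in\R^d$ each have at most $D$ nonzero coordinates, all of magnitude at most $D$. Then there is a vector $x$ with at most $g$ nonzero coefficients, one of them equal to $1$, such that $\|x\|_1\le2^D$ and $\|\sum_ix_iv_i\|\le\delta$.
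\end{lem}

\begin{proof}
Round all coordinates towards zero, to multiples of $\delta/(2^{D+1}D)$. This changes $\sum x_iv_i$ by at most $\delta/2$ when $\|x\|_1\le2^D$. We may thus work with the rounded vectors and aim for $\delta/2$. Their nonzero coordinates take at most $B=B(D,\delta)$ values. Identify each such vector with its set of pairs (coordinate, nonzero value). Choose $t$ so large that $\beta=\sqrt{BD^3/t}$ satisfies $2^D\beta\le\delta/2$.

At stage $j$ we keep a family of couples $(x,u)$ with the following properties. The vectors $x$ have disjoint supports of size at most $(t+1)^j$. Each has a coefficient equal to $1$, and $\|x\|_1\le2^j$. The vector $u$ takes the allowed values, has at most $D-j$ nonzero coordinates, and satisfies
\[
\Big\|\sum_ix_iv_i-u\Big\|\le(2^j-1)\beta.
\]
At stage $0$ we pair the standard basis vectors with the $v_i$. If at some stage some $u$ is zero, we are done.

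Otherwise select one pair from each $u$, and divide the family into at most $Bd$ classes according to the selected pair. From each class remove sunflowers $(x^0,u^0),\dots,(x^t,u^t)$ until at most $M_0$ couples remain. Every core is nonempty, since it contains the selected pair. From each sunflower form the couple
\[
x=x^0-\frac1t\sum_{i=1}^tx^i,\qquad u=\text{the petal of }u^0.
\]
In $u^0-\frac1t\sum_{i\ge1}u^i$ the cores cancel. Each coordinate occurs in at most $B$ petals, so the average of the other $t$ petals has squared norm at most $BD^3/t=\beta^2$. The new error is therefore at most $2(2^j-1)\beta+\beta$, and all the properties hold at stage $j+1$.

A family of size $F$ produces at least $(F-M_0Bd)/(t+1)$ new couples. If $M$ is large enough in terms of $D$ and $\delta$, the family is still nonempty at stage $D$, where $u=0$. We take $g=(t+1)^D$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}

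\begin{proof}
For any $H$, the data $\mathbf b=0$ and $\eta=\|\A(H)\|$ are consistent with both $X=0$ and $X=H$. The triangle inequality gives
\begin{equation}\label{eq:nec}
\|H\|_*\le K\|H-H_{(r)}\|_*+2K\sqrt r\,\|\A(H)\|.
\end{equation}
In particular $\A$ is injective on matrices supported on $r$ fixed rows, so $d\ge nr$.

Put $D=\lceil4K\rceil$ and $\delta=1/(16K)$, and take $M,g$ from Lemma \ref{lem:sun}. Let $\rho=\lfloor r/(K^24^{D+2})\rfloor$, and choose $r_K$ so that $\rho\ge2g$. A \emph{relation} is a matrix $x$ with at most $g$ nonzero entries, $\|x\|_1\le2^D$ and $\|\A(x)\|\le\delta$. A \emph{head} of $x$ is a position where it equals $1$. For a set $T$ of $\rho$ rows, call a position $(i,j)$ with $i\notin T$ \emph{$T$-good} if it is a head of a relation supported on the rows $T\cup\{i\}$.

\emph{Every $T$ has at most $rn$ good positions.} Otherwise, by K\H{o}nig's theorem, there are $r$ good positions in distinct rows and distinct columns. Let $H$ be the sum of their relations with independent random signs, and let $H_T$ be its restriction to the rows $T$. Then $\E\|\A(H)\|^2\le r\delta^2$ and $\E\|H_T\|_F^2\le r4^D$. So some choice of signs gives
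\[
\|\A(H)\|\le2\delta\sqrt r,\qquad\|H_T\|_F\le2^{D+1}\sqrt r.
\]
The matrix $H$ equals $\pm1$ at $r$ positions in distinct rows and columns, so $\|H\|_*\ge r$. Also $H-H_T$ has only $r$ nonzero rows, so $\|H-H_{(r)}\|_*\le\|H_T\|_*\le\sqrt\rho\,\|H_T\|_F\le r/(2K)$. Now (\ref{eq:nec}) reads $r\le r/2+r/4$, a contradiction.

\emph{Some $T$ has many good positions.} Call a position $e$ \emph{light} if $\A(E_e)$ has at most $D$ nonzero coordinates, all of magnitude at most $D$. By Markov's inequality, at least half of all positions are light. Let $R=\lceil4Md/n\rceil$. Since $d\ge nr$, we have $\rho<R\le5Md/n$. If $R>n$, then $d\ge n^2/(5M)$ and the theorem holds. Assume $R\le n$.

Choose $R$ distinct rows at random, in random order. By Lemma \ref{lem:sun}, fewer than $Md$ of the light positions in these rows fail to be the head of a relation supported on these rows. The expected number of such heads is thus at least $Rn/2-Md\ge Rn/4$. By symmetry, the first chosen row contains at least $n/4$ of them in expectation.

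For each head fix a relation, in a way that depends only on the unordered set of rows. Let $T$ consist of the $\rho$ rows following the first. Given the set of rows and the first row, the other rows of a relation all fall in $T$ with probability at least $((\rho-g)/R)^g\ge(\rho/2R)^g$. Given $T$, the first row is uniform among the remaining $n-\rho\ge n/2$ rows. Hence some $T$ has at least $\frac{n^2}8(\rho/2R)^g$ good positions.

Comparing the two counts gives
\[
\frac{5Md}n\ge R\ge\frac\rho2\Big(\frac n{8r}\Big)^{1/g}.
\]
Here $\rho\ge r/(2K^24^{D+2})$, and $D,M,g$ depend only on $K$. The theorem follows.
\end{proof}

\end{document}
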